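# How Much Latency Does Smooth Playback Need? Additive Bounds on the QoE Capacity Region of Real-Time Wireless Video Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the total playback latency that $N$ periodic real-time video streams need in order to meet given interrupt rates over a shared wireless channel with independent losses. Hsieh, Liu and Hou characterized this capacity region for a Brownian approximation of the system with equal link reliabilities. We analyze the discrete system itself. For equal reliabilities and a total bitrate below one packet per slot, we give a closed-form function $\Phi$ of the targets such that the least feasible latency budget, whenever it is finite, lies between $\Phi-2N$ and $\Phi+7N$ packets. The lower bound covers all causal policies, and an explicit policy attains the upper bound. It follows that the Brownian condition is in general neither necessary nor sufficient for the discrete system. For unequal reliabilities, we determine the least budget up to a network-dependent constant in the under-loaded regime, and up to a term logarithmic in the smallest target in the heavy-traffic regime.

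## 1 Introduction

Live broadcasts, video calls and remote operation all send video over wireless links on which transmissions fail at random. A client hides these failures by playing each packet a fixed time after it is generated. This *playback latency* leaves room for retransmissions, but it makes the content stale. A packet that is still undelivered at its playback time causes a *video interruption*. Quality of experience (QoE) depends on both quantities, and clients that share an access point compete in both.

Hsieh, Liu and Hou [1] formalized this trade-off as the *capacity region for QoE*, the set of interrupt rates that are achievable under a total latency budget. Their main theorem [1, Theorem 6] assumes equal link reliabilities and replaces the playback processes by reflected Brownian motions. It states that positive interrupt rates are then feasible exactly when their sum is at least a certain function of the budget. No error bound accompanies the replacement, so the capacity region of the original system was left undetermined. Our contributions are as follows.

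- For equal reliabilities and a total bitrate below one packet per slot, we locate the least feasible budget in an explicit interval of length $9N$ (Theorem 3). The length does not depend on the reliability, the bitrates or the targets. The result covers under-loaded, heavy-traffic and over-loaded networks, and takes no limit.
- In the same setting, we give a policy that meets every target with a budget in this interval. It uses $O(N)$ arithmetic operations per slot.
- We identify when the Brownian condition is accurate (Section 7). In heavy traffic its error is bounded exactly when the clients' tolerated loss fractions have bounded ratios. In the under-loaded regime it can be off by a constant factor even when these fractions are equal.
- We remove the assumption of equal reliabilities. In the under-loaded regime we find the least budget up to a constant that depends on the network but not on the targets (Theorem 4). In heavy traffic we find it up to a logarithmic term (Theorem 5).

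Section 2 reviews related work, and Section 3 states the model. Section 4 gives two sample-path lemmas. Sections 5 and 6 prove the lower and upper bounds for equal reliabilities, and Section 7 compares them with the Brownian condition. Section 8 treats unequal reliabilities, with detailed proofs in the appendix. Section 9 concludes.

## 2 Related Work

**Brownian approximation.** The model and the capacity region studied here are those of [1]. Guo *et al.* [2] extend the approach to Markov ON/OFF channels that are observed before scheduling. They characterize the achievable means and variances of the delivery processes, but still convert them to interrupt rates by an approximation. For multiclass queues with delay or buffer constraints, Plambeck *et al.* [3] and Atar and Shifrin [4] prove asymptotic optimality in the diffusion limit. Shifrin [5] does so for a shared buffer, which at maximal workload is filled by the class with the largest jobs. The same effect appears in our Theorem 5. Kruk *et al.* [6] obtain the diffusion limit of lost work under earliest-deadline-first scheduling. In contrast to these limit theorems, our bounds hold at every finite latency.

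**Loss priorities and large deviations.** Discarding tolerant traffic at nested thresholds is a classical idea. Elwalid and Mitra [7] and Kulkarni *et al.* [8] analyze it for a shared buffer, where the loss exponents are sums of zone widths times zone decay rates. Our under-loaded formula (11) has this form. Ata [9] derives nested thresholds from a Brownian control problem. Stolyar and Ramanan [10] optimize the decay rates of delay tails without dropping. We add a converse against all causal policies, additive error bounds, and an implementation with a separate hard deadline for each stream.

**Real-time scheduling.** Hou *et al.* [11] introduced debt-based scheduling for unreliable links, and the counters $c_k$ of our policy are in that spirit. For fixed deadlines, Deng *et al.* [12] describe the exact capacity region by a Markov decision process whose size is exponential in $N$. We also use several standard tools: exponential martingales [13], exponential drift bounds [14], balanced rounding [15], the processor-demand argument [16], and virtual deadlines [17].

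## 3 Model and Problem Formulation

In this section we recall the model of [1], allowing the reliabilities to differ.

### 3.1 Network and Channel Model

An access point (AP) serves $N$ clients in slots $t=1,2,\dots$ and makes at most one transmission per slot. A transmission to client $n$ succeeds with probability $p_n\in(0,1)$, independently of the past, and the AP learns the outcome at once. If the AP holds no packet for the chosen client, it sends a dummy packet. A policy is any causal, possibly randomized, rule for choosing transmissions.

### 3.2 Streaming Model

Stream $n$ generates a packet at the end of every slot that is a multiple of the integer $1/\lambda_n$. Its latency is an integer $\ell_n\ge1$, measured in packets. A packet that is undelivered $\ell_n/\lambda_n$ slots after its generation is dropped and causes one interruption. At time $0$ the AP holds the $\ell_n$ most recent packets. Let $D_n(t)$ be the number of interruptions up to slot $t$.

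The load is $\rho=\sum_n\lambda_n/p_n$. The network is *under-loaded* if $\rho<1$, in *heavy traffic* if $\rho=1$, and *over-loaded* if $\rho>1$.

### 3.3 Problem Formulation

**Definition 1** ([1]). A tuple $(\ell_{\rm tot},\delta_1,\dots,\delta_N)$ is *feasible* if there are latencies with $\sum_n\ell_n\le\ell_{\rm tot}$ and a policy such that $\limsup_t D_n(t)/t\le\delta_n$ almost surely for every $n$.

Let $L^*(\delta)$ be the least feasible budget, so that the capacity region is $\{\ell_{\rm tot}\ge L^*(\delta)\}$. By Fatou's lemma, feasibility implies $\limsup_t \mathbb E D_n(t)/t\le\delta_n$. Our lower bounds use only this property.

We assume throughout that $0<\delta_n<\lambda_n$. A zero target is infeasible, and a client with $\delta_n\ge\lambda_n$ needs no service. Let $f_n=\delta_n/\lambda_n$ be the tolerated loss fraction, and number the clients so that
$$f_1\le f_2\le\dots\le f_N<f_{N+1}:=1 .$$
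We write $[k]=\{1,\dots,k\}$, $r_k=f_k/f_{k+1}$, and $\Lambda_k=\sum_{n\le k}\lambda_n$, with $\Lambda_0=0$. For a process $G$, we write $G(s,t]=G(t)-G(s)$. Logarithms are natural.

## 4 Sample-Path Properties of the Buffers

Let $Q_n(t)$ be the number of undelivered and unexpired packets of stream $n$ at the end of slot $t$. Let $a_n(t)$, $y_n(t)$ and $d_n(t)$ indicate that a video packet is generated, delivered and dropped in slot $t$, respectively. Under every policy,
$$Q_n(t)=Q_n(t-1)+a_n(t)-y_n(t)-d_n(t),\qquad 0\le Q_n(t)\le\ell_n,\qquad d_n(t)\le a_n(t). \tag{1}$$

Our first lemma spreads each drop over the following period. Put $d_n(0)=0$, and let $e_n(t)=d_n(s)$, where $s$ is the last multiple of $1/\lambda_n$ strictly before $t$. Thus $e_n(t)$ is known at the start of slot $t$.

**Lemma 1.** *Under every policy, $\lambda_n\sum_{\tau=1}^t e_n(\tau)\le D_n(t)$, and the process*
$$X(t)=\sum_n\Big(\ell_n+\sum_{\tau=1}^t\big[\lambda_n(1-e_n(\tau))-y_n(\tau)\big]\Big)$$
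*stays in $[0,\sum_n\ell_n+N]$.*

*Proof.* Let $s\le t$ be the last multiple of $1/\lambda_n$. Then
$$\lambda_n\sum_{\tau=1}^t e_n(\tau)=D_n(t)-d_n(s)+d_n(s)\lambda_n(t-s),$$
which gives the first claim. By (1), the $n$th summand of $X(t)$ exceeds $Q_n(t)$ by $d_n(s)+(1-d_n(s))\lambda_n(t-s)$, which lies in $[0,1]$. ∎

All policies that we construct send the oldest available packet of the chosen client. Let $Y_n(t)$ count the successful transmissions to client $n$, including dummy packets. The next lemma lets us design policies in terms of $Y_n$ alone.

**Lemma 2.** *Suppose packets are sent oldest first. Let $F_n$ be nondecreasing with $F_n(0)=0$. If*
$$\lambda_n(t-s)-Y_n(s,t]\le F_n(s,t]+\ell_n-1\qquad\text{for all }0\le s\le t, \tag{2}$$
*then $D_n(t)\le F_n(t)+\ell_n$ for all $t$.*

*Proof.* Since packets are sent in order, a drop in slot $t$ implies $Q_n(t)=\ell_n$. Fix a horizon and cut it at the slots in which client $n$ receives a dummy packet. Such a slot $s$ has no drop and has $Q_n(s)=a_n(s)$. If $t$ is the last drop in the piece that follows $s$, then (1) and (2) give
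$$D_n(s,t]=\sum_{\tau=s}^t a_n(\tau)-Y_n(s,t]-\ell_n\le\lambda_n(t-s)+1-Y_n(s,t]-\ell_n\le F_n(s,t].$$
If $t$ is the last drop in the initial piece, then $D_n(t)\le\lambda_nt-Y_n(t)\le F_n(t)+\ell_n$. Summing over the pieces proves the lemma. ∎

**Remark 1.** Our policies sometimes idle, whereas those of [1] always transmit. Additional transmissions only increase the increments of $Y_n$, so they preserve (2). The idle slots can therefore be filled arbitrarily.

## 5 The Capacity Region With Equal Reliabilities

In Sections 5–7 we assume
$$p_1=\dots=p_N=p,\qquad \Lambda_N<1,\qquad \sum_n(\lambda_n-\delta_n)<p. \tag{3}$$
The last two conditions hold automatically when $\rho\le1$, which is the case considered in [1]. Let $\xi_t$ be the independent Bernoulli$(p)$ variables that indicate whether a transmission in slot $t$ would succeed, and let $\xi$ be a generic copy.

### 5.1 The Latency Function

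Define
$$R(f)=pf-\sum_n(\lambda_nf-\delta_n)^+ .$$
This function is concave, with $R(0)=0$ and $R(1)>0$, so it is positive on $(0,1]$. Put $R_k=R(f_k)$, $\mu_k=p-\Lambda_k$ and $\pi_k=f_{k+1}-f_k$. For $1\le k\le N$,
$$R_k=\mu_kf_k+\sum_{n\le k}\delta_n,\qquad R_{k+1}=R_k+\mu_k\pi_k. \tag{4}$$

If $\mu_k\ne0$, let $\gamma_k$ be the nonzero root of
$$e^{\gamma\Lambda_k}\,(1-p+pe^{-\gamma})=1 .$$
The logarithm of the left side is strictly convex, has slope $-\mu_k$ at $0$, and tends to infinity in both directions. Hence $\gamma_k$ exists, is unique, and has the sign of $\mu_k$. We define
$$\Phi(\delta)=\sum_{k=1}^N m_k,\qquad
m_k=\begin{cases}\dfrac1{\gamma_k}\log\dfrac{R_{k+1}}{R_k},&\mu_k\ne0,\\[3mm] \dfrac{p(1-p)\,\pi_k}{2R_k},&\mu_k=0.\end{cases} \tag{5}$$
By (4), $m_k\ge0$. Informally, $m_k$ is the part of the budget that is used while only the $k$ most demanding streams are protected from loss.

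Both bounds rest on the functions
$$H_k(x)=\frac{e^{\gamma_kx}-1-\gamma_kx}{\gamma_k\mu_k}\quad(\mu_k\ne0),\qquad H_k(x)=\frac{x^2}{p(1-p)}\quad(\mu_k=0).$$
Let $\bar H_k$ equal $H_k$ on $[0,m_k]$, and continue it along its tangent lines on both sides.

**Lemma 3.** *The function $\bar H_k$ is convex, vanishes on $(-\infty,0]$, and has slope $\pi_k/R_k$ on $[m_k,\infty)$. For every real $x$,*
$$\mathbb E\,\bar H_k(x+\Lambda_k-\xi)-\bar H_k(x)\le1,$$
*with equality if $1-\Lambda_k\le x\le m_k-\Lambda_k$.*

*Proof.* The function $H_k$ is convex, $H_k(0)=H_k'(0)=0$, and (4)–(5) give $H_k'(m_k)=\pi_k/R_k$. Direct computation gives $\mathbb E H_k(x+\Lambda_k-\xi)=H_k(x)+1$ for all $x$, which proves the case of equality.

Since $\bar H_k\le H_k$, the inequality holds on $[0,m_k]$. For any other $x$, let $x'$ be the nearest point of $[0,m_k]$. Between $x$ and $x'$, the slope of $\bar H_k$ is minimal if $x<0$ and maximal if $x>m_k$. In both cases
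$$\bar H_k(x+z)-\bar H_k(x)\le\bar H_k(x'+z)-\bar H_k(x')\qquad\text{for all }z,$$
so the inequality at $x$ follows from that at $x'$. ∎

### 5.2 A Necessary Condition

**Theorem 1.** *Under (3), every feasible tuple satisfies $\ell_{\rm tot}>\Phi(\delta)-2N$.*

*Proof.* We assign a price to each client's interruptions and show that a smaller budget makes the average cost too large.

*Step 1: prices.* Let $w_{N+1}=0$ and $w_k=w_{k+1}+\pi_k/(R_kR_{k+1})$. For $1\le k\le N$,
$$\frac1{R_{k+1}}-\mu_kw_{k+1}+\sum_{n>k}\lambda_nw_n=\frac1{R_{N+1}}. \tag{6}$$
Indeed, this holds for $k=N$. Replacing $k$ by $k-1$ changes the left side by $1/R_k-1/R_{k+1}-\mu_k(w_k-w_{k+1})$, which is zero by (4). Using (4) again, together with $R_1=pf_1$, we also get
$$\sum_nw_n\delta_n=\sum_k\frac{\pi_k(R_k-\mu_kf_k)}{R_kR_{k+1}}=\sum_k\Big(\frac{f_{k+1}}{R_{k+1}}-\frac{f_k}{R_k}\Big)=\frac1{R_{N+1}}-\frac1p. \tag{7}$$

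*Step 2: a test function.* The function $W_k(x)=w_{k+1}x+\bar H_k(x)/R_{k+1}$ is convex, with slopes in $[w_{k+1},w_k]$. For each $k$ with $m_k>1$, take its graph over $[1-\Lambda_k,m_k-\Lambda_k]$. Translate these pieces and join them, in order of decreasing $k$, into a continuous function $V$ on $[0,K]$, where
$$K=\sum_k(m_k-1)^+\ge\Phi(\delta)-N.$$
Extend $V$ with slope $0$ on the left and slope $w_1$ on the right.

The function $V$ is nondecreasing. Its slope is at most $w_{k+1}$ to the left of piece $k$, and at least $w_k$ to the right of it. So if $x\in[0,K]$ corresponds to the point $x'$ of piece $k$, then
$$V(x+z)-V(x)\ge W_k(x'+z)-W_k(x')\qquad\text{for all real }z. \tag{8}$$

*Step 3: drift.* Let $e_1,\dots,e_N\in\{0,1\}$ and $a=\sum_n\lambda_n(1-e_n)$. Put $s=\mathbb E W_k'(x'+\Lambda_k-\xi)$, which lies in $[w_{k+1},w_k]$. By (8), convexity and Lemma 3,
$$\mathbb EV(x+a-\xi)-V(x)\ge\frac1{R_{k+1}}-\mu_kw_{k+1}+s(a-\Lambda_k).$$
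Since $w_n\le s$ for $n>k$ and $w_n\ge s$ for $n\le k$,
$$s(a-\Lambda_k)\ge\sum_{n>k}\lambda_nw_n(1-e_n)-\sum_{n\le k}\lambda_nw_ne_n .$$
Combining these with (6) gives, for every $x\in[0,K]$,
$$\mathbb EV(x+a-\xi)-V(x)\ge\frac1{R_{N+1}}-\sum_n\lambda_nw_ne_n. \tag{9}$$

Suppose now that a feasible tuple has $\ell_{\rm tot}\le\Phi(\delta)-2N$. Then the process $X$ of Lemma 1 stays in $[0,K]$. Because $\sum_ny_n(t)\le\xi_t$ and $V$ is nondecreasing, (9) with $e_n=e_n(t)$ bounds the conditional drift of $V(X)$ in slot $t$ from below. We sum over slots, take expectations and divide by the horizon. As $V(X)$ is bounded, Lemma 1 yields $\sum_nw_n\delta_n\ge1/R_{N+1}$. This contradicts (7). ∎

**Remark 2.** If only the last condition of (3) fails, no budget is feasible. To see this, relax the targets to $\delta+s(\lambda-\delta)$, and let $s$ decrease to the value in $[0,1)$ at which $R_{N+1}=0$. Here $\mu_N<0$, so $R_N=R_{N+1}-\mu_N\pi_N$ stays bounded away from zero and $m_N\to\infty$.

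## 6 A Near-Optimal Scheduling Policy

In this section we show that the necessary condition becomes sufficient once nine packets per client are added to the budget.

### 6.1 Scheduling Policy

The policy keeps $N$ virtual queues, called *layers*. Layer $k$ has a level $x_k$ and represents the streams in $[k]$. Each slot is offered to layers $N,N-1,\dots,1$ in turn until one accepts it. If all refuse, we say that layer $0$ accepts it.

Let $I_k(t)$ be the number of slots offered to layer $k$ up to time $t$. Thus $I_N(t)=t$, and $I_{k-1}$ counts the refusals of layer $k$. Put $c_k=I_{k-1}-r_kI_k$. The policy also keeps counters $v_1,\dots,v_N$. All variables start at zero.

> **Layered Credit Policy (LC).** Set the latencies to
> $$\ell_n=\Big\lceil2+\lambda_n\sum_{k\ge n}\frac{m_k+4}{\Lambda_k}\Big\rceil .$$
> In each slot, do the following.
>
> 1. Layer $k$, if offered the slot, accepts exactly when $c_k\ge r_k$ and $x_k<m_k+2$ at the start of the slot. If it accepts, $x_k$ increases by $\Lambda_k$.
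> 2. Find the smallest $k$ with $x_k\ge1$. If there is none, idle.
> 3. Visit $j=k,k-1,\dots$ and stop at the first $j$ with $\lfloor(v_j+1)\lambda_j/\Lambda_j\rfloor>\lfloor v_j\lambda_j/\Lambda_j\rfloor$. Transmit to client $j$.
> 4. On success, decrease $x_k$ by one and increase the counter $v_i$ of every visited index $i$ by one.

Step 3 stops at $j=1$ at the latest. The rule $c_k\ge r_k$ makes layer $k$ refuse at least a fraction $r_k$ of its offers. Demanding clients therefore give up all the service that their targets allow, which the tolerant clients need when the load is high.

### 6.2 Proof of Near-Optimality

**Theorem 2.** *Under (3), LC has $\sum_n\ell_n<\Phi(\delta)+7N$, and $\limsup_tD_n(t)/t\le\delta_n$ almost surely for every $n$.*

*Proof.* Exchanging the order of summation gives $\sum_n\ell_n<3N+\sum_k(m_k+4)=\Phi(\delta)+7N$. Note also that $0\le x_k<m_k+3$ and $c_k\ge0$ at all times.

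*Step 1: interruptions are bounded by refusals.* Let $Z_k$ count the successes charged to layer $k$, so that $Z_k=\Lambda_k(I_k-I_{k-1})-x_k$. Steps 3 and 4 of the policy give $Y_j=v_j\lambda_j/\Lambda_j-\epsilon_j$ with $\epsilon_j\in[0,1)$. They also give $v_N=Z_N$ and, for $j<N$,
$$v_j=Z_j+v_{j+1}-Y_{j+1}=Z_j+\frac{\Lambda_j}{\Lambda_{j+1}}v_{j+1}+\epsilon_{j+1}.$$
With $\epsilon_{N+1}=0$, it follows that $v_n/\Lambda_n=\sum_{k\ge n}(Z_k+\epsilon_{k+1})/\Lambda_k$. Hence
$$\lambda_nt-Y_n(t)-\lambda_nI_{n-1}(t)=\epsilon_n+\lambda_n\sum_{k\ge n}\frac{x_k-\epsilon_{k+1}}{\Lambda_k}.$$
The right side stays in an interval of length at most $\ell_n-1$. Lemma 2 therefore gives
$$D_n(t)\le\lambda_nI_{n-1}(t)+\ell_n.$$
It remains to show that $c_k(t)=o(t)$ almost surely for every $k$, since then $I_{n-1}(t)/t\to r_n\cdots r_N=f_n$.

*Step 2: drift of one layer.* If $r_k=1$, layer $k$ refuses every offer and $c_k\equiv0$. Otherwise put
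$$\eta=R_k/\pi_k,\qquad U(x)=\eta\bar H_k(x-1),\qquad W=U(x_k)+\sum_{j<k}x_j .$$
By Lemma 3, $0\le U'\le1$, $U=0$ on $(-\infty,1]$, and $U'=1$ on $[m_k+1,\infty)$.

Let $x^+$ denote the levels after step 1 of the policy. At the end of the slot,
$$W\le U(x_k^+-\xi_t)+\sum_{j<k}x_j^+ .$$
This is an equality if layer $k$ is served. It follows from $U'\le1$ if a layer $j<k$ is served, and from $x_k^+<1$ in the remaining case. The conditional drift of $W$ is therefore at most

- $0$, if the slot is not offered to layer $k$;
- $\eta$, if layer $k$ accepts it;
- $\Lambda_j-p=-\mu_k-\sum_{j<n\le k}\lambda_n$, if layer $k$ refuses it with $x_k\ge m_k+2$ and layer $j\in\{0,\dots,k-1\}$ accepts it.

*Step 3: induction on $k$.* Let $r_k<1$, and assume $c_j(t)=o(t)$ for $j<k$. Then $I_{n-1}(t)=(f_n/f_k)I_{k-1}(t)+o(t)$ for $n\le k$.

Given $t$, let $s\le t$ be the last time with $c_k(s)<1$. A refusal made when $c_k<r_k$ leaves $c_k<1$. So every refusal of layer $k$ in $(s,t]$ has $x_k\ge m_k+2$, and the three cases above cover this interval.

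Since $W$ is bounded, the strong law for martingales with bounded increments shows that the drifts over $(s,t]$ sum to $o(t)$, uniformly in $s\le t$. Consequently,
$$o(t)\le\eta\big(I_k(s,t]-I_{k-1}(s,t]\big)-\mu_kI_{k-1}(s,t]-\sum_{n\le k}\lambda_nI_{n-1}(s,t].$$
By the induction hypothesis and (4), the last two terms equal $-(R_k/f_k)I_{k-1}(s,t]+o(t)$. Since $\eta+R_k/f_k=\eta/r_k$, the right side is $-(\eta/r_k)\,c_k(s,t]+o(t)$. Thus $0\le c_k(t)\le c_k(s)+o(t)=o(t)$. ∎

Theorems 1 and 2 together give our main result.

**Theorem 3.** *Let all links have reliability $p\in(0,1)$, let $\sum_n\lambda_n<1$, and let $0<\delta_n<\lambda_n$ for all $n$. If $\sum_n(\lambda_n-\delta_n)<p$, then*
$$\Phi(\delta)-2N<L^*(\delta)<\Phi(\delta)+7N,$$
*with $\Phi$ given by (5). Otherwise $L^*(\delta)=\infty$.*

**Remark 3.** The constants are not optimized, but the order $N$ of the error is unavoidable for this formula. Indeed, $L^*(\delta)\ge N$ always holds, while $\Phi(\delta)\to0$ as $\delta\to\lambda$.

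## 7 Asymptotic Results and Comparison With the Brownian Condition

In this section we derive simple rules from Theorem 3. From here on, $O(1)$ denotes a quantity that is bounded in terms of the reliabilities and bitrates, uniformly in $\delta$.

**Corollary 1.** *Assume equal reliabilities. In heavy traffic,*
$$L^*(\delta)=\frac{p(1-p)}{2\sum_n\delta_n}+\sum_{k=1}^{N-1}\frac1{\gamma_k}\log\frac{f_{k+1}}{f_k}+O(1). \tag{10}$$
*In the under-loaded regime,*
$$L^*(\delta)=\sum_{k=1}^{N}\frac1{\gamma_k}\log\frac{f_{k+1}}{f_k}+O(1). \tag{11}$$

*Proof.* In the under-loaded regime $\mu_Nf\le R(f)\le pf$, which gives (11). In heavy traffic $\lambda_Nf_k\le R_k\le pf_k$ for $k\le N$, which handles $m_1,\dots,m_{N-1}$. Finally, $m_N=p(1-p)(1-f_N)/(2\sum_n\delta_n)$ and $f_N/\sum_n\delta_n\le1/\lambda_N$. ∎

Consider a Brownian motion with drift $\varepsilon$ and variance $\sigma^2$, reflected in $[0,b]$. Its lower regulator grows at rate $\varepsilon/(e^{2\varepsilon b/\sigma^2}-1)$, or $\sigma^2/(2b)$ if $\varepsilon=0$ [18]. The condition of [1, Theorem 6] therefore reads $\ell_{\rm tot}\ge L^{B}(\delta)$, where
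$$L^{B}(\delta)=\frac{p(1-p)}{2\sum_n\delta_n}\quad(\rho=1),\qquad L^{B}(\delta)=\frac{p(1-p)}{2\mu_N}\log\Big(1+\frac{\mu_N}{\sum_n\delta_n}\Big)\quad(\rho<1).$$

**Example 1 (Heavy traffic).** By (10), $L^*-L^B$ is bounded over a family of targets if and only if $f_N/f_1$ is bounded over that family.

**Example 2 (The condition is not sufficient).** In either regime, let $N\ge2$ and send $\delta_1\to0$ with the other targets fixed. Then $L^B$ stays bounded and $L^*\to\infty$.

**Example 3 (The condition is not necessary).** Let $p=1/2$ and $\rho<1$. Then $\gamma_N\mu_N=\log\cosh(\gamma_N/2)<\gamma_N^2/8$. If all $f_n$ are equal and tend to zero, then $L^*/L^B\to8\mu_N/\gamma_N<1$.

**Example 4 (Proportional latencies).** The policy of [1, Theorem 5] takes $\ell_n$ proportional to $\delta_n$. For two clients with $\rho<1$ and $\delta=(\epsilon^2,\epsilon)$, the requirement $\ell_1\ge1$ already forces a budget above $1/\epsilon$. LC needs only $O(\log(1/\epsilon))$.

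## 8 Unequal Reliabilities

In this section the $p_n$ are arbitrary in $(0,1)$. A buffered packet then stands for more transmissions at a less reliable client, so the distribution of the backlog among the clients matters.

### 8.1 The Under-Loaded Regime

The number of attempts that one packet of client $n$ needs is geometric, with log-moment generating function
$$\psi_n(\alpha)=-\log\Big(1-\frac{1-e^{-\alpha}}{p_n}\Big),\qquad \alpha<-\log(1-p_n).$$
For a nonempty set $T$ of clients, let $\alpha_T$ be the positive root of $\sum_{n\in T}\lambda_n\psi_n(\alpha)=\alpha$. By strict convexity and $\rho<1$, this root exists, is unique, and strictly decreases as $T$ grows. Let $\theta^T$ be the vector with entries $\psi_n(\alpha_T)$ for $n\in T$ and zero elsewhere.

Order the clients by nonincreasing reliability, breaking ties by index. A *prefix* of a set $S$ is a nonempty initial segment of $S$ in this order. Let $b^S$ be the vector supported on $S$ that solves the triangular system
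$$\theta^T\cdot b^S=1\qquad\text{for every prefix $T$ of $S$},$$
and put $g(S)=\sum_nb^S_n$. Recall that $[k]$ still denotes the $k$ clients with the smallest $f_n$.

**Theorem 4.** *If $\rho<1$, then for all targets with $0<\delta_n<\lambda_n$,*
$$L^*(\delta)=\Psi(\delta)+O(1),\qquad\text{where}\quad\Psi(\delta)=\sum_{k=1}^Ng([k])\log\frac{f_{k+1}}{f_k}.$$

*Proof.* The lower bound uses a maximum of exponential test functions, one for each prefix of each $[k]$. The upper bound runs earliest-deadline-first scheduling inside each layer. The complete proof is in Appendices A.1–A.3. ∎

With equal reliabilities $g([k])=1/\gamma_k$, and we recover (11).

### 8.2 The Heavy-Traffic Regime

Let $p_*=\min_np_n$, $\ \bar\delta=\sum_n\delta_n/p_n$, and $\sigma^2=\sum_n\lambda_n(1-p_n)/p_n^2$.

**Theorem 5.** *If $\rho=1$, there is a constant $C$, depending only on the reliabilities and bitrates, such that for all targets with $0<\delta_n<\lambda_n$,*
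$$\frac{p_*\sigma^2}{2\bar\delta}-N-1\le L^*(\delta)\le\frac{p_*\sigma^2}{2\bar\delta}+C\log\frac2{\min_n\delta_n}.$$

*Proof.* Both bounds follow from the drift of the squared workload. The policy gives all of the budget, apart from the logarithmic term, to one least reliable client. The complete proof is in Appendix A.4. ∎

## 9 Conclusion

For equal reliabilities and a total bitrate below one packet per slot, we have determined the capacity region for QoE of the discrete system to within nine packets of latency per client. The region depends on the individual targets, and not only on their sum. The layered structure persists for unequal reliabilities in the under-loaded regime. We leave open the exact logarithmic term for unequal reliabilities in heavy traffic, and the extension to channels with memory.

## Appendix

### A.1 Properties of the Prefix Vectors

**Lemma 4.** *Let $\rho<1$ and let $S$ be a nonempty set of clients.*

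*(a) The ratio $b^S_n/\lambda_n$ is positive and nondecreasing along $S$ in the reliability order.*

*(b) Let $w$ be supported on $S$. Suppose that $w_n=1$ on $S$, or that $w_n=\psi_n(\alpha)$ on $S$ for some $0<\alpha\le\alpha_S$. Then $w$ is a nonnegative combination of the vectors $\theta^T$, where $T$ ranges over the prefixes of $S$.*

*Proof.* In this proof only, label $S$ as $1,\dots,m$ in the reliability order. Write $\alpha_j$ and $\theta^j$ for the quantities of the $j$th prefix.

(a) Put $h_i=b_i^S/\lambda_i$ and
$$E_j(\tau,\alpha)=\alpha\tau-\sum_{i\le j}\lambda_i(\tau-h_i)\psi_i(\alpha).$$
The definitions give $E_j(\tau,\alpha_j)=1$ for every $\tau$, and $h_1=1/\alpha_1>0$.

Assume $h_1\le\dots\le h_j$ with $j<m$. For $j\ge2$, the function $E_{j-1}(h_j,\cdot)$ is concave and equals $1$ at $\alpha_j$ and at $\alpha_{j-1}$. So it is at most $1$ at the smaller point $\alpha_{j+1}$. For $j=1$ the function is $\alpha h_1$, and the same conclusion holds. Hence
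$$E_j(h_j,\alpha_{j+1})\le1=E_j(h_{j+1},\alpha_{j+1}).$$
The function $E_j(\cdot,\alpha_{j+1})$ has slope $\lambda_{j+1}\psi_{j+1}(\alpha_{j+1})>0$, so $h_j\le h_{j+1}$.

(b) For each $j$, the ratio $\theta^j_n/w_n$ is nondecreasing in $n\le j$. This is clear when $w_n=1$. In the other case it follows from $\alpha_j\ge\alpha$ and the representation
$$\log\psi_n(\alpha)=\chi\big(\log(1-e^{-\alpha})-\log p_n\big),$$
because $\chi(s)=\log\sum_{i\ge1}e^{is}/i$ is convex.

Now solve the triangular system $w=\sum_j\kappa_j\theta^j$. We have $\kappa_m>0$. If $\kappa_{n+1},\dots,\kappa_m\ge0$, then
$$\kappa_n\frac{\theta^n_n}{w_n}=1-\sum_{j>n}\kappa_j\frac{\theta^j_n}{w_n}\ge1-\sum_{j>n}\kappa_j\frac{\theta^j_{n+1}}{w_{n+1}}=0 .$$
Downward induction completes the proof. ∎

### A.2 Proof of Theorem 4: Lower Bound

Let $u_k=\log(1/f_k)$ and $\beta^k=\sum_{j\le k}(u_j-u_{j+1})b^{[j]}$, with $\beta^0=0$. The entries of $\beta^N$ sum to $\Psi(\delta)$. For $z\in\mathbb R_+^N$, define
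$$\phi_k(z)=u_k+\max_T\theta^T\cdot(\beta^{k-1}-z)=u_{k+1}+\max_T\theta^T\cdot(\beta^k-z),$$
where $T$ ranges over the prefixes of $[k]$. We first show that
$$\phi_1\le u_1,\qquad\phi_k\le\max\{u_k,\phi_{k-1}\}\quad(k\ge2). \tag{12}$$

Let $T$ be a prefix of $[k]$, and let $w$ be the restriction of $\theta^T$ to $T'=T\setminus\{k\}$. Since $\beta^{k-1}_k=0\le z_k$,
$$\theta^T\cdot(\beta^{k-1}-z)\le w\cdot(\beta^{k-1}-z).$$
If $T'$ is empty, the right side is zero. Otherwise $T'$ is a prefix of $[k-1]$. Lemma 4(b) then gives $w=\sum_P\kappa_P\theta^P$ over prefixes $P$ of $[k-1]$, with $\kappa_P\ge0$. Since $w\le\theta^{T'}$ and $b^{[k-1]}\ge0$,
$$\sum_P\kappa_P=w\cdot b^{[k-1]}\le\theta^{T'}\cdot b^{[k-1]}=1.$$
Thus $w\cdot(\beta^{k-1}-z)\le(\phi_{k-1}(z)-u_k)^+$, which proves (12).

Let $V=\max_ke^{\phi_k}$ and $V_{<n}=\max_{k<n}e^{\phi_k}$, with $V_{<1}=0$. By (12),
$$V_{<n}\le V\le\max\{1/f_n,V_{<n}\}.$$
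The function $V_{<n}$ does not depend on $z_n$. Therefore increasing $z_n$ lowers $V$ by at most $1/f_n$.

Fix latencies and a policy that meet the targets. Put
$$z_n(t)=\ell_n+1-Q_n(t)-\{\lambda_nt\},$$
where $\{\cdot\}$ is the fractional part. By (1), $z(t)=z(t-1)-\lambda+y(t)+d(t)$. Both $z(t)$ and $z(t)-d(t)$ lie between $0$ and $\ell+\mathbf 1$.

Consider a term $e^{\text{const}-\theta^T\cdot z}$ that attains $V(z(t-1))$. Before the drops are applied, it is multiplied by $e^{\alpha_T-\theta^T\cdot y(t)}$. Since $1-p_n+p_ne^{-\psi_n(\alpha)}=e^{-\alpha}$, this factor has mean $1$ if a video packet of a client in $T$ is sent. In all other cases it equals $e^{\alpha_T}\ge1+\alpha_{[N]}$.

So the drift of $V$ before drops is always nonnegative. Since $V$ is nonincreasing, this drift is at least $\alpha_{[N]}V(\ell+\mathbf 1)$ when no video packet is sent. The expected number of video transmissions up to time $t$ is at most $\sum_n(\lambda_nt+\ell_n)/p_n$. Averaging the drift of the bounded process $V(z(t))$ gives
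$$(1-\rho)\,\alpha_{[N]}\,V(\ell+\mathbf 1)\le\sum_n\delta_n/f_n=\Lambda_N<1 .$$

With $C_0=-\log((1-\rho)\alpha_{[N]})$, we conclude that $\theta^T\cdot(\beta^N-\ell-\mathbf 1)\le C_0$ for every prefix $T$ of $[N]$. By Lemma 4(b), $\mathbf 1=\sum_T\kappa_T\theta^T$ with $\kappa_T\ge0$, and $\sum_T\kappa_T=\mathbf 1\cdot b^{[N]}=g([N])$. Hence
$$\sum_n\ell_n\ge\Psi(\delta)-N-C_0\,g([N]).\qquad∎$$

### A.3 Proof of Theorem 4: Upper Bound

**The policy.** Choose $K>0$ such that
$$e^{-K}\sum_{T\ne\emptyset}\frac{e^{\|\theta^T\|_1}}{\alpha_T}\le1-\rho .$$
For $n\le k$, put
$$h_{k,n}=\big\lceil(\log(1/r_k)+K)\,b^{[k]}_n/\lambda_n\big\rceil.$$

Layer $k$ now has a clock $\tau_k$, initially zero, and holds virtual jobs. It is *blocked* if it holds a job whose due time equals $\tau_k$. Each slot is offered to layers $N,\dots,1$ in turn, and the first unblocked layer accepts it. Define $I_k$ as in Section 6.

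The accepting layer $k$ advances its clock by one. For each $n\le k$ such that $\lambda_n\tau_k$ is an integer, it then creates a job of class $n$ with due time $\tau_k+h_{k,n}$. Next, the lowest-numbered layer that holds a job selects its job with the earliest due time. The AP transmits to the corresponding client, and a success removes the job.

**The budget.** Layer $k$ holds at most $\lambda_nh_{k,n}+1$ jobs of class $n$, and $\sum_{k\ge n}\tau_k=t-I_{n-1}$. Thus
$$0\le\lambda_nt-Y_n(t)-\lambda_nI_{n-1}(t)\le\sum_{k\ge n}(\lambda_nh_{k,n}+2).$$
Take $\ell_n=\lceil1+\sum_{k\ge n}(\lambda_nh_{k,n}+2)\rceil$. Then $\sum_n\ell_n=\Psi(\delta)+O(1)$, and Lemma 2 gives $D_n\le\lambda_nI_{n-1}+\ell_n$. It suffices to prove that, almost surely,
$$I_{k-1}(t)\le r_kI_k(t)+o(t)\qquad\text{for every }k. \tag{13}$$

**Each layer runs on its own clock.** At the end of any slot, if layer $j$ holds a job, then every layer $k>j$ is blocked. This follows by induction on time. The job was either present at the start of the slot or created after layer $k$ refused. In both cases layer $k$ was blocked at the start of the slot, and it was not served.

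This has two consequences. A layer that accepts a slot is served in that slot if it holds a job. A layer that is served in a slot it did not accept was offered that slot, and so is blocked. We call an attempt of the second kind *extra*. It goes to a job whose due time is the current clock value.

Give each job of class $n$ an independent geometric$(p_n)$ size, namely the number of attempts it needs. Let $J_k(t)$ count the extra attempts of layer $k$. A slot refused by layer $k$ is either such an attempt or is used by a layer $j<k$. By the strong law of large numbers, the layers $j<k$ use at most $\rho\sum_{j<k}\tau_j+o(t)\le\rho I_{k-1}+o(t)$ slots. Therefore
$$(1-\rho)I_{k-1}(t)\le J_k(t)+o(t). \tag{14}$$

**Counting extra attempts.** Fix $k$. For the analysis, extend its periodic job sequence to nonpositive clock values, with independent sizes. Let $A(\tau,i)$ be the total size of the jobs created after clock value $\tau-i$ and due by $\tau$. Put
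$$\Gamma(\tau)=\sup_{i\ge0}\big(A(\tau,i)-i\big)\ge0.$$

The number of extra attempts at clock value $\tau$ is at most $\Gamma(\tau)$. Indeed, let $s\le\tau$ be the last clock value whose accepted slot was not spent on a job of this layer due by $\tau$, with $s=0$ if there is none. The layer held no such job at that moment. So the $\tau-s$ later accepted slots, and all extra attempts at $\tau$, go to jobs counted in $A(\tau,\tau-s)$.

Only the classes in $T(i)=\{n\le k:h_{k,n}<i\}$ contribute to $A(\tau,i)$. By Lemma 4(a), this set is empty or a prefix of $[k]$. Let $\nu_n(i)$ be the number of contributing jobs of class $n$. For $n\in T(i)$, it is at most $\lambda_n(i-h_{k,n})+1$.

Fix a prefix $T$, and let $A_T(i)$ be the part of $A(\tau,i)$ due to classes in $T$. Then
$$M_i=\exp\Big(\alpha_TA_T(i)-\sum_{n\in T}\theta_n^T\nu_n(i)\Big)$$
is a nonnegative martingale in $i$ with mean one. If $T(i)=T$ and $A(\tau,i)-i>x\ge0$, then $\theta^T\cdot\lambda=\alpha_T$ and $\theta^T\cdot b^{[k]}=1$ give
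$$\log M_i>\alpha_Tx+\log(1/r_k)+K-\|\theta^T\|_1 .$$
The maximal inequality $\mathbb P(\sup_iM_i\ge c)\le1/c$ and a union bound over prefixes yield
$$\mathbb P(\Gamma(\tau)>x)\le r_ke^{-K}\sum_Te^{\|\theta^T\|_1-\alpha_Tx}.$$
Integrating over $x$ gives $\mathbb E\Gamma(\tau)\le(1-\rho)r_k$.

Grouped into blocks of one common period, the sequence $\Gamma$ is a stationary function of independent, identically distributed blocks of sizes. The ergodic theorem gives $J_k(t)\le(1-\rho)r_k\tau_k+o(t)$. Since $\tau_k\le I_k$, this and (14) prove (13). ∎

### A.4 Proof of Theorem 5

Put $\sigma_n^2=1/p_n-1$, so that $\sigma^2=\sum_n\sigma_n^2\lambda_n/p_n$.

**Lower bound.** Let $X=\sum_n(Q_n+\{\lambda_nt\})/p_n$. Both before and after the drops of a slot, $X$ is at most $\bar X=(\ell_{\rm tot}+N)/p_*$. Before the drops, its increment is $1-\sum_ny_n/p_n$. So the drift of $X^2$ before drops is $\sigma_n^2$ if a video packet of client $n$ is sent, and is nonnegative in all other slots.

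The drops lower $X^2$ by at most $2\bar X\sum_nd_n/p_n$. If the targets are met, video packets of client $n$ are sent in an expected long-run fraction at least $(\lambda_n-\delta_n)/p_n$ of the slots. Hence
$$2\bar X\bar\delta\ge\sum_n\sigma_n^2\frac{\lambda_n-\delta_n}{p_n}\ge\sigma^2-\frac{\bar\delta}{p_*},$$
which gives the lower bound.

**The policy.** Let $*$ be a least reliable client, and put
$$A=\frac N{p_*},\qquad c=\frac{\bar\delta}{f_N},\qquad M=\frac{\sigma^2}{2\bar\delta}+1+\frac{A+1}{\min_n\lambda_n}.$$
Then $\min_n\lambda_n\le c\le1$ and $M\ge A$. For a margin $h>0$, set the caps $G_*=p_*(M+h)+1$ and $G_n=h+1$ for $n\ne *$. Take $\ell_n=\lceil G_n\rceil+1$.

The AP keeps levels $x_n$, initially zero. Now let $X=\sum_nx_n/p_n$ and $X'=X-x_*/p_*$. In each slot, let $e$ indicate that $X>M$ at the start of the slot, and proceed as follows.

1. Transmit to a client with $x_n\ge1$, preferring $n\ne *$. If there is none, idle. A success lowers $x_n$ by one.
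2. Increase every $x_n$ by $\lambda_n-e\delta_n/f_N$, which lies in $[0,1]$, and truncate it at $G_n$.

Let $P(t)$ count the slots with $e=1$, and let $J(t)$ count those with a truncation. Lemma 2 applies with
$$F_n=\delta_nP/f_N+J.$$
Below, $C$, $\epsilon$ and $\kappa$ are positive constants that depend only on the network. The $o(t)$ terms hold almost surely, by the strong law for martingales with bounded increments.

**Truncations are rare.** Before truncation, the increments of $X$ and $X'$ are at most $1/p_*$ in absolute value. The drift of $X$ is $-c$ when $X>M$, and that of $X'$ is at most $-\lambda_*/p_*$ when $X'>A$. Truncation only lowers both processes.

By a second-order Taylor expansion, for small $\epsilon$ each of $\Xi=\exp(\epsilon(X-M))$ and $\Xi=\exp(\epsilon X')$ has drift at most $-\kappa\Xi+C$. So their time averages are at most $C/\kappa+o(1)$. A truncation requires $X>M+h$ or $X'>h$ at the start of the slot. Therefore
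$$J(t)\le C\exp(-\epsilon h)\,t+o(t).$$

**The time spent above $M$.** Before truncation, the drift of $X$ is $\mathbf 1\{\text{idle}\}-ce$. Since $X$ is bounded, the number of idle slots is at most $P+AJ+o(t)$.

In an idle slot $X<A$, so $X^2$ grows by at most $2A+1$. In a slot that serves client $n$, the drift of $X^2$ is at most $\sigma_n^2+e(1-2cM)$. Since $Y_n(t)\le\lambda_nt$, at most $\lambda_nt/p_n+o(t)$ slots serve client $n$. Summing the drifts gives
$$(2cM-2A-2)\,P(t)\le\sigma^2t+CJ(t)+o(t).$$
By the choice of $M$, the coefficient on the left is at least $(\sigma^2+2\bar\delta)/f_N$. Hence
$$\limsup_t\frac{D_n(t)}t\le\delta_n\frac{\sigma^2}{\sigma^2+2\bar\delta}+C\exp(-\epsilon h).$$

The first term is below $\delta_n$ by at least $2(\min_m\delta_m)^2/(\sigma^2+2)$. So all targets are met when $h$ is a sufficiently large network-dependent multiple of $\log(2/\min_m\delta_m)$. The budget is at most $p_*M+N(h+3)$, which proves the upper bound. ∎
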